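# Searching the k-Swap Neighborhood of a Vertex Cover by Repairing Edges: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a vertex cover $C$ of an $n$-vertex graph with maximum degree $\Delta\ge 2$, we ask whether changing at most $k$ vertices yields a smaller cover. Katzmann and Komusiewicz (2017) answer this question in $\mathcal O(2^k(\Delta-1)^{k/2}\cdot k\cdot n)$ time by enumerating connected subgraphs. We give a short, self-contained proof of their theorem that also removes the factor $2^k$. Our algorithm deletes one vertex from $C$ and then repairs uncovered edges one at a time. Each repair can be made in at most $\Delta-1$ ways, and a matching argument shows that $\lfloor (k-1)/2\rfloor$ repairs suffice. The running time is $\mathcal O((\Delta-1)^{\lfloor (k-1)/2\rfloor}\cdot k\cdot n)$ after one linear-time pass over the input. For $k\ge2$, this pass also fits within the original bound.

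## Introduction

A *vertex cover* of a graph is a vertex set that contains an endpoint of every edge. Finding a smallest one is NP-hard, and a common heuristic is to improve a given cover by small modifications for as long as possible. If a modification may involve up to $k$ vertices, then each step is an instance of the following problem, where $\oplus$ denotes symmetric difference.

> LS-VERTEX COVER
>
> **Input:** A graph $G=(V,E)$, one of its vertex covers $C$, and a radius $k\ge1$.
>
> **Task:** Compute a vertex cover $C'$ with $|C'|<|C|$ and $|C\oplus C'|\le k$, or report that there is none.

The set $C\oplus C'$ is an improving *$k$-swap*. If no such swap exists, then $C$ is *$k$-optimal*.

The problem is W[1]-hard with respect to $k$, but fixed-parameter tractable on graphs of bounded degree (Fellows et al. 2012). Katzmann and Komusiewicz (2017, Theorem 5) give explicit bounds: $\mathcal O(2^k(\Delta-1)^{k/2}\cdot k\cdot n)$ time to establish $k$-optimality or to shrink the cover by one vertex, and $n$ times as much to reach a $k$-optimal cover. Komusiewicz and Morawietz (2026) treat weights and further graph parameters. For LS-VERTEX COVER parameterized by $\Delta$ and $k$, they cite the 2017 algorithm with the same exponential factor. We are not aware of a simpler proof in the literature.

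The original proof first reduces the problem to connected swaps. It enumerates these using a pivot vertex, a stack of future pivots, and a set of forbidden vertices. A pivot may contribute any number of neighbors to the swap. Correctness is shown by two nested inductions, and the cost of the enumeration is bounded in a separate lemma whose proof is deferred.

Here we let every vertex that enters the cover displace *exactly one* of its neighbors. The search tree then has depth at most $\lfloor (k-1)/2\rfloor$ and at most $\Delta-1$ children per node, so its size is immediate. Connectivity, the stack, and the forbidden set are no longer needed. Correctness follows by tracing a single branch, and we use no outside theorem. We obtain both bounds of Katzmann and Komusiewicz without the factor $2^k$. For $k=1$, their first bound can be smaller than the size of the input, so in this one case it must be read as excluding a linear-time preprocessing pass (see the remark after Theorem 4).

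The ingredients are known. Lemma 1 uses the classical alternating-path argument (see Berge 1957). Its conclusion also follows from the description of minimal augmenting graphs by Lozin and Milanič (2008), and the matching appears explicitly in Dabrowski et al. (2014, proof of Theorem 3). Gaspers et al. (2012) use matchings for permissive local search, where the returned cover may be far from $C$. Deleting a vertex and then exchanging pairs of vertices until all edges are covered is the scheme of heuristics such as NuMVC (Cai et al. 2013). Depth-bounded branching on a violated constraint is familiar from satisfiability (Dantsin et al. 2002), and neighbor counters like ours are used by Andrade, Resende, and Werneck (2012). Our contribution is the observation that exchanges along edges, each prompted by an arbitrary uncovered edge, already solve LS-VERTEX COVER exactly.

**Preliminaries.** The graph $G$ is simple and undirected, has $n$ vertices and $m$ edges, and is given by adjacency lists. We write $N(x)$ for the set of neighbors of $x$ and $\Delta$ for the maximum degree. The bounds above presuppose $\Delta\ge2$; for graphs of smaller degree, everything below holds with $\Delta:=2$. We abbreviate $X\cup\{x\}$ by $X+x$ and $X\setminus\{x\}$ by $X-x$. Following Katzmann and Komusiewicz, we call the vertices of $C$ *black* and all others *white*. Colors always refer to $C$, so every edge has at most one white endpoint. Throughout,
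$$t:=\lfloor (k-1)/2\rfloor .$$

## On Matchings in k-Swaps

We first show that it suffices to consider swaps made of one black vertex and at most $t$ disjoint edges.

**Lemma 1.** *If $C$ is not $k$-optimal, then there are a black vertex $v$, a set $W$ of at most $t$ white vertices, and an injective map $\mu\colon W\to C-v$ such that*

1. *$\mu(w)\in N(w)$ for all $w\in W$, and*
2. *$((C-v)\setminus\mu(W))\cup W$ is a vertex cover.*

*Proof.* Let $C_0$ be a vertex cover with $|C_0|<|C|$ and $|C\oplus C_0|\le k$. Put $B_0:=C\setminus C_0$ and $W_0:=C_0\setminus C$. Then $|W_0|<|B_0|$ and $|B_0|+|W_0|\le k$, so $|W_0|\le t$. Let $H$ be the bipartite graph on $B_0\cup W_0$ formed by the edges of $G$ between these two sets. Choose a maximum matching $M$ of $H$ and an unmatched vertex $v\in B_0$.

Direct the edges of $M$ from white to black and the other edges of $H$ from black to white. Let $B$ and $W$ be the sets of black and white vertices reachable from $v$, with $v\in B$. Every $w\in W$ has a partner $\mu(w)$ in $M$. Otherwise, a directed path from $v$ to $w$ would join two unmatched vertices, and exchanging its matching and non-matching edges would enlarge $M$. The edges that enter black vertices are exactly those of $M$, so $B=\mu(W)+v$. Moreover, an edge of $H$ at a vertex $b\in B$ either leaves $b$ or joins $b$ to its partner. In both cases, its white endpoint lies in $W$.

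It remains to check that $(C\setminus B)\cup W$ is a vertex cover. Edges without an endpoint in $B$ are covered by $C\setminus B$. For an edge $\{b,x\}$ with $b\in B$, we have $b\notin C_0$ and hence $x\in C_0$. If $x$ is black, then $x\in C\setminus B$. If $x$ is white, then the edge belongs to $H$, and so $x\in W$. □

## An Edge Repair Algorithm

Algorithm 1 tries each black vertex as the vertex $v$ of Lemma 1. Deleting $v$ may leave some edges uncovered. The algorithm picks any such edge, adds its white endpoint $w$, and guesses which neighbor of $w$ is $\mu(w)$. It does not branch on the choice of the edge. The instruction *halt* ends the whole search.

**Algorithm 1** Edge Repair

```
1: procedure IMPROVE(G, C, k)
2:     for v ∈ C do REPAIR(C − v, t)
3:     report that C is k-optimal

4: procedure REPAIR(D, r)
5:     if D is a vertex cover then output D and halt
6:     if r = 0 then return
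7:     e ← any edge not covered by D
8:     if e has a white endpoint w then
9:         for b ∈ N(w) ∩ D do REPAIR(D + w − b, r − 1)
```

**Lemma 2.** *Any set output by* IMPROVE *is a vertex cover $C'$ with $|C'|=|C|-1$ and $|C\oplus C'|\le k$. If $C$ is not $k$-optimal, then* IMPROVE *outputs a set.*

*Proof.* In Line 9 we have $w\notin D$ and $b\in D$. Thus, every set $D$ arises from $C$ by one deletion and at most $t$ exchanges. Hence $|D|=|C|-1$ and $|C\oplus D|\le 2t+1\le k$. Together with the test in Line 5, this gives the first claim.

Now suppose that $C$ is not $k$-optimal and that no set is output. Take $v$, $W$, and $\mu$ from Lemma 1, and for $P\subseteq W$ define
$$D_P:=((C-v)\setminus\mu(P))\cup P .$$
Choose a largest $P\subseteq W$ for which the call REPAIR$(D_P,\,t-|P|)$ is made. Such a set exists because Line 2 makes this call for $P=\emptyset$.

Since nothing is output, $D_P$ is not a vertex cover, whereas $D_W$ is one. Thus $|P|<|W|\le t$, and the call reaches Line 7. The edge $e$ chosen there is covered by $D_W$ but not by $D_P$, so it has an endpoint in $D_W\setminus D_P=W\setminus P$. This is its unique white endpoint $w$. As $\mu$ is injective and avoids $v$, we have $\mu(w)\in N(w)\cap D_P$. For $b=\mu(w)$, Line 9 therefore calls REPAIR$(D_{P+w},\,t-|P|-1)$, contrary to the choice of $P$. □

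For the running time, the only point that needs care is to spend constant time on each call at the last level. By *preprocessing* we mean counting the white neighbors of every vertex, which takes $\mathcal O(n+m)$ time.

**Lemma 3.** *After preprocessing,* IMPROVE *runs in $\mathcal O((\Delta-1)^t\cdot k\cdot n)$ time.*

*Proof.* We store a set $A$, initially $C$, as a bit array. With it we keep the counters $c(x):=|N(x)\setminus A|$ and a doubly linked list $L$ of the vertices $x\notin A$ with $c(x)>0$. These vertices are the endpoints of the edges not covered by $A$, and each has a pointer to its entry in $L$. Initially, $L$ is empty and the counters are those from the preprocessing. Inserting a vertex into $A$ or deleting one affects only that vertex and its neighbors, so it takes $\mathcal O(\Delta)$ time.

A call REPAIR$(D,r)$ is entered with $A=D+b$, where $b$ is the vertex removed by the caller in Line 2 or 9. Only $b$ and $r$ are passed. The set $D=A-b$ is a vertex cover exactly if $L$ is empty and $c(b)=0$. Hence the tests in Lines 5 and 6 take constant time. A call that continues deletes $b$ from $A$ and finds $e$ by scanning the neighbors of a vertex in $L$. If $w$ exists, the call inserts $w$ into $A$ and runs through $N(w)$. Before returning, it undoes its changes. All this takes $\mathcal O(\Delta)$ time apart from the recursive calls.

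In Line 9, the other endpoint of $e$ is a neighbor of $w$ outside $D$. So each call has at most $\Delta-1$ children, and there are at most $(\Delta-1)^i\cdot n$ calls at depth $i\in\{0,\dots,t\}$. A call costs $\mathcal O(\Delta)=\mathcal O(\Delta-1)$ for $i<t$ and $\mathcal O(1)$ for $i=t$. Each of the $t+1\le k$ levels thus costs $\mathcal O((\Delta-1)^t\cdot n)$. Writing the output adds $\mathcal O(n)$. □

The main result now follows.

**Theorem 4.** *Let $G$ be an $n$-vertex graph with maximum degree $\Delta\ge2$, let $C$ be a vertex cover of $G$, and let $k\ge1$.*

1. *After linear-time preprocessing, $\mathcal O((\Delta-1)^{\lfloor (k-1)/2\rfloor}\cdot k\cdot n)$ time suffices to establish that $C$ is $k$-optimal or to compute a vertex cover $C'$ with $|C'|=|C|-1$ and $|C\oplus C'|\le k$. For $k\ge2$, the total time including preprocessing is $\mathcal O((\Delta-1)^{k/2}\cdot k\cdot n)$.*
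2. *A $k$-optimal vertex cover of size at most $|C|$ can be computed in $\mathcal O((\Delta-1)^{\lfloor (k-1)/2\rfloor}\cdot k\cdot n^2)$ total time.*

*Proof.* The first part follows from Lemmas 2 and 3, since $n+m=\mathcal O((\Delta-1)\cdot n)$.

For the second part, apply IMPROVE to its own output until it reports $k$-optimality. This takes at most $n+1$ rounds. When a round outputs $A-b$, we delete $b$ from $A$ and recolor the vertices in $\mathcal O(n)$ time. The counters are then correct for the next round. Hence the preprocessing is needed only once, at a cost of $\mathcal O(n+m)\subseteq\mathcal O(n^2)$. □

*Remark.* For $k=1$, the original bound for one step is $\mathcal O(\sqrt{\Delta}\cdot n)$. Without preprocessing, no deterministic algorithm that sees the graph only by reading adjacency lists from the front can meet it. Take a black clique $x_1,\dots,x_d$, white vertices $y_1,\dots,y_d$, and $d$ further black vertices adjacent to every $y_i$. Add the edges $\{x_i,y_i\}$, placing each last in both of its lists. The black vertices form a 1-optimal cover, and deleting any one edge $\{x_i,y_i\}$ destroys 1-optimality. For every $i$, the algorithm must therefore traverse the list of $x_i$ or that of $y_i$. This takes $\Omega(d^2)$ time, while $\sqrt{\Delta}\cdot n=\mathcal O(d^{3/2})$.

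## Conclusion

Whenever an improving $k$-swap exists, one can be found by a single deletion followed by at most $\lfloor (k-1)/2\rfloor$ exchanges along edges. This gives the theorem of Katzmann and Komusiewicz with a shorter proof and a smaller worst-case bound. We have not implemented the algorithm, and it remains to be seen how it compares with their pruned enumeration on real networks. Our argument relies on cardinalities to find the unmatched vertex $v$, so it does not directly extend to weighted vertex covers.
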